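# The Limit of Stochastic Sum-of-Squares: Exact Value and Non-Convergence for Unconstrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic sum-of-squares (S-SOS) hierarchy bounds the expected minimum of a polynomial with random parameters from below. We determine its limit in the form used in practice, with ordinary monomials and no constraint multipliers. We assume an SOS-coercive leading form and noise with an exponential moment. The limit is the value of a two-stage stochastic semidefinite program, and it can lie strictly below the expected minimum. For Gaussian noise and a noise-free leading form, it is approached at the sharp rate $1/s$. We construct quartics in $n$ variables that degree-4 SOS solves exactly for every noise value, with minimum in $[-1,0]$, but whose S-SOS limit is $-\Theta(n)$. Finally, we decide convergence for sensor networks with generic anchors visible to every sensor and independent noise on every distance. With Gaussian noise of any scale, S-SOS converges to the expected minimum if and only if no sensor–sensor distance is measured. With uniform noise and at least one such distance, it does so exactly up to a finite positive noise threshold.

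## 1 Introduction

Sum-of-squares (SOS) optimization proves a lower bound $c$ on a polynomial $f$ by writing $f-c$ as a sum of squares. When $f(x,\omega)$ also depends on random parameters $\omega\sim\nu$, one can sample $\omega$ and solve a semidefinite program (SDP) for each sample. The S-SOS method of Zhu, Oster and Khoo [1] instead seeks one polynomial $c(\omega)$, of largest mean, such that $f-c$ is a sum of squares jointly in $(x,\omega)$.

Two convergence results support this method. Lasserre's joint+marginal hierarchy [2] converges on compact sets, using multipliers for the constraints. For trigonometric polynomials, [1] gives the rate $\ln s/s$ at degree $2s$. The algorithm run in [1], however, uses ordinary monomials on $\mathbb R^n\times\mathbb R^d$ and no multipliers. Its convergence is stated in [1, §2.2.1], but neither result covers it. We show that it fails in general, and we find what the algorithm converges to.

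The obstruction is simple. Suppose that the top-degree part of $f$ in $x$ is free of noise, as in sensor network localization. In any identity $f-c=\sum_k h_k^2$, the top-degree coefficients of the $h_k$ are then bounded polynomials in $\omega$, hence constants. One block of the Gram matrix must therefore be chosen before the noise is seen, however large $s$ is. We prove that this is the only loss relative to solving each sample by SOS, and that the loss can be large.

**Contributions and outline.** Section 2 identifies the limit for SOS-coercive leading forms (Theorem 2.1). It then gives the sharp rate for Gaussian noise and a noise-free leading form (Theorem 2.2), and classifies the quartics on which S-SOS converges under fully supported quadratic noise (Theorem 2.3). Section 3 gives a two-variable counterexample, a family whose gap is linear in the dimension, and the result on sensor networks. Related work and complete proofs are in the appendix.

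## 2 The limit of S-SOS

### 2.1 Notation

Let $x\in\mathbb R^n$ and $\omega\in\mathbb R^d$. Let $f(x,\omega)$ be a polynomial of degree $2r$ in $x$. Write $f=F+f_<$, where the *leading form* $F$ collects the terms of degree exactly $2r$ in $x$. We assume throughout:

* **(A)** $F$ is *SOS-coercive*: $F-\kappa\sum_i x_i^{2r}$ is SOS in $(x,\omega)$ for some $\kappa>0$.
* **(B)** $\int e^{a|\omega|}\,d\nu<\infty$ for some $a>0$.

Put $c^*(\omega)=\min_x f(x,\omega)$ and $p^*=\int c^*d\nu$. Let $\mathbf z(x)$ list the monomials of degree $r$ in $x$, and let $\mathbf m(x)$ list those of degree at most $r$. The *leading block* $W_{\rm top}$ of a matrix $W$ indexed by $\mathbf m$ is the block indexed by $\mathbf z$.

### 2.2 Formulation

For $2s\ge\deg f$, the S-SOS value [1, Eq. (2)] and its limit are
$$
p^*_{2s}=\sup\Big\{\int c\,d\nu:\ c\in\mathbb R[\omega],\ \deg c\le 2s,\ f-c\text{ is SOS in }(x,\omega)\Big\},\qquad p^*_\infty=\lim_{s\to\infty}p^*_{2s}.
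$$
We say that S-SOS *converges* if $p^*_\infty=p^*$. When $\nu$ has a density, the dual moment SDP has the same value (Appendix A.2). A smaller monomial basis, such as the cluster basis of [1], can only lower the value for a given $f$.

To describe the limit, let
$$
\mathcal G=\{G(\omega)=A(\omega)^TA(\omega):\ A\text{ a polynomial matrix},\ \mathbf z^TG\mathbf z=F\}.
$$
This is a compact convex set of finite dimension. If $F$ is free of noise, it is the set of constant positive semidefinite Gram matrices of $F$. For a constant matrix $G$ and a polynomial $P(x)$, let
$$
V(G,P)=\sup\{t:\ P-t=\mathbf m^TW\mathbf m,\ W\succeq0,\ W_{\rm top}=G\},
$$
with $\sup\emptyset=-\infty$. This is the ordinary SOS bound with a prescribed leading block. We say that $G$ *certifies* $P$ if $V(G,P)=\min P$. For $G\in\mathcal G$, put $v_G(\omega)=V(G(\omega),f(\cdot,\omega))$.

### 2.3 Convergence to a two-stage program

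**Theorem 2.1 (Limit of S-SOS).** *Under (A) and (B),*
$$
p^*_\infty=\max_{G\in\mathcal G}\int v_G\,d\nu>-\infty .
$$
*In particular, S-SOS converges if and only if there is one $G\in\mathcal G$ such that $G(\omega)$ certifies $f(\cdot,\omega)$ for every $\omega\in\operatorname{supp}\nu$.*

The first stage chooses $G$. The second chooses the rest of the Gram matrix after seeing $\omega$.

*Proof outline.* Every S-SOS certificate has its leading block in $\mathcal G$. Conversely, we keep $G$ fixed and approximate the other coefficients of pointwise certificates by polynomials in $\omega$. The error has degree below $2r$ in $x$, so a small multiple of $F$ absorbs it. See Appendix A.3.2. ∎

If $n=1$ or $r=1$, then $\mathcal G$ is a single point and every nonnegative polynomial of degree $2r$ in $x$ is SOS. So S-SOS converges in these cases. They include the test function $(x-\omega)^2+(\omega x)^2$ of [1].

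### 2.4 $1/s$ convergence under Gaussian noise

**Theorem 2.2 (Sharp rate).** *Suppose that (A) holds, $F$ is free of noise, and $\nu$ is standard Gaussian. Then*
$$
0\le p^*_\infty-p^*_{2s}\le C/s
$$
*for all large $s$, with $C$ depending on $f$. The order is sharp: for the one-sensor problem*
$$
f(x,\omega)=\big((x-1)^2-(1+\omega)^2\big)^2+\big((x+1)^2-9\big)^2 \tag{1}
$$
*we have $p^*_\infty=p^*$ and $p^*-p^*_{2s}=\Theta(1/s)$.*

*Proof outline.* We average pointwise certificates against a squared kernel of width $s^{-1/2}$. Writing the average as a squared mean plus a variance keeps the leading block exactly constant. The lower bound comes from a corner of $c^*$. See Appendix A.3.3. ∎

### 2.5 The quartics on which S-SOS converges

**Theorem 2.3 (Classification).** *Let $f=P(x)+\sum_{1\le|\alpha|\le2}\omega_\alpha x^\alpha$, where $P$ is a quartic satisfying (A). Suppose that $\nu$ satisfies (B) and has full support. Then S-SOS converges if and only if $P=q^2+q'$ for polynomials $q,q'$ of degree at most two.*

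The proof is in Appendix A.3.5. In this class, S-SOS converges only on problems of trust-region type. For $n=2$ this excludes almost every $P$, although Hilbert's theorem [3] makes degree-4 SOS exact for every $\omega$.

## 3 Examples

### 3.1 Simple quartic SOS function

The gap can be a fixed fraction of the answer for arbitrarily small bounded noise.

**Proposition 3.1.** *Let $\omega\sim\mathrm{Uniform}(-1,1)$ and*
$$
f=(x_1^2-1)^2+(x_2^2-1)^2+\epsilon^2\omega^2(1+x_1+x_2)^2 .
$$
*Then $p^*=\epsilon^2/3+O(\epsilon^3)$ as $\epsilon\downarrow0$, whereas $p^*_{2s}\le\frac78\cdot\frac{\epsilon^2}{3}$ for all $s\geq2$ and all $\epsilon>0$.*

### 3.2 A gap linear in the dimension

Let $X,Y,Z$ be $m\times m$ matrices of variables, so that $n=3m^2$. Write $|\cdot|$ for the Frobenius norm. With independent $\omega_{ijk}\sim\mathrm{Uniform}(-1,1)$, put
$$
f=|X|^4+|Y|^4+|Z|^4-4\sum_{i,j,k}\omega_{ijk}X_{ij}Y_{jk}Z_{ki}. \tag{2}
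$$

**Theorem 3.2 (Unbounded gap).** *For (2), the following hold.*

1. *For every $\omega\in[-1,1]^{m^3}$, the polynomial $f(\cdot,\omega)-c^*(\omega)$ is SOS, $-1\le c^*(\omega)\le0$, and every minimizer has $|Z|\le1$.*
2. *The limit satisfies $-m^2\le p^*_\infty\le-m^2/729$.*
3. *For every $s\ge4$, each sufficiently near-optimal solution $L$ of the moment SDP has $L(|Z|^2)\ge m/50000$.*

Thus the limit of S-SOS is wrong by $\Theta(n)$. The second moments, which [1] uses for uncertainty quantification, are too large by a factor $\Omega(\sqrt n)$.

### 3.3 Sensor network localization

#### 3.3.1 Definitions

Take anchors $a_1,\dots,a_K\in\mathbb R^\ell$, with the origin at their centroid. Call them *generic* if the least eigenvalue $\lambda$ of $\Sigma=\sum_k a_ka_k^T$ is positive and simple. This holds almost surely for $K\ge\ell+1$ uniformly random anchors.

There are $N$ sensors with true positions $x_i^*$, and we put $R_0=\max_i|x_i^*|$. Every sensor measures its distance to every anchor. Sensor–sensor distances are measured along the edges of an arbitrary graph $H$. The potential [1, 4] is
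$$
f_D(x)=\sum_{ij\in H}\big(|x_i-x_j|^2-D_{ij}\big)^2+\sum_{i,k}\big(|x_i-a_k|^2-D_{ik}\big)^2 .
$$
Each measurement $e$ has true length $d_e^*$ and its own independent noise variable, with $D_e=(d_e^*+\epsilon\omega_e)^2$ and $\epsilon>0$.

#### 3.3.2 Results

**Theorem 3.3 (Convergence for sensor networks).** *Consider this model with generic anchors.*

1. *If $H$ has no edge, S-SOS converges for every noise law satisfying (B).*
2. *If $H$ has an edge and the $\omega_e$ are standard Gaussian, then $p^*_\infty<p^*$ for every $\epsilon>0$.*
3. *If $H$ has an edge and the $\omega_e$ are uniform on $[-1,1]$, then S-SOS converges if and only if $\epsilon\le\epsilon_c$, for a threshold*
$$
0<\epsilon_c\le R_0+\max\{R_0,\sqrt{2\lambda/K}\}.
$$

The failure already occurs for two sensors and two anchors on a line. There, degree-4 SOS is exact for every noise value by Hilbert's theorem. The results of this section are proved in Appendices A.4–A.6.

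## 4 Discussion

Under (A) and (B), the error of S-SOS has three sources: the SOS relaxation of each sample, the common leading block, and the finite degree. Raising $s$ removes only the third.

These results do not contradict [2] or the trigonometric theorem of [1]. They show that the multipliers of [2] cannot be dropped, even when $f$ is SOS, is coercive in $x$, and is solved exactly by SOS for each $\omega$. For Gaussian noise, there is no constraint on $\omega$ to attach a multiplier to.

Theorem 3.3 does not estimate the size of the gap. It also assumes a separate noise variable for each distance, so it does not decide the particular experiments in [1]. Computing $\epsilon_c$, and treating sensors that see only some of the anchors, remain open.

## References

[1] R. L. Zhu, M. Oster, Y. Khoo. S-SOS: Stochastic sum-of-squares for parametric polynomial optimization. arXiv:2406.08954, 2024.

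[2] J. B. Lasserre. A "joint+marginal" approach to parametric polynomial optimization. *SIAM J. Optim.* 20, 2010.

[3] D. Hilbert. Über die Darstellung definiter Formen als Summe von Formenquadraten. *Math. Ann.* 32, 1888.

[4] J. Nie. Sum of squares method for sensor network localization. *Comput. Optim. Appl.* 43, 2009.

[5] S. Zhong, Y. Cui, J. Nie. Towards global solutions for nonconvex two-stage stochastic programs: a polynomial lower approximation approach. arXiv:2310.04243, 2023.

[6] A. T. Blomenhofer et al. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[7] P.-A. Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. *Systems Control Lett.* 51, 2004.

[8] S. Gribling, I. Klep, P. Kumar. Convergence rates for Lasserre's upper-bound hierarchy on $\mathbb R^d$ with Gaussian measure. arXiv:2610.22030, 2026.

[9] L. Slot, M. Wiedmer. Nonconvergence of a sum-of-squares hierarchy for global polynomial optimization based on push-forward measures. arXiv:2404.09710, 2024.

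[10] M.-D. Choi. Positive semidefinite biquadratic forms. *Linear Algebra Appl.* 12, 1975.

[11] B. Reznick. Extremal PSD forms with few terms. *Duke Math. J.* 45, 1978.

[12] K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* 190, 2021.

[13] F. Bach, A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM J. Optim.* 33, 2023.

[14] S. Gribling, E. de Klerk, J. C. Vera. Squared polynomial approximation kernels for the hypercube. arXiv:2605.31496, 2026.

[15] A. Beck, P. Stoica, J. Li. Exact and approximate solutions of source localization problems. *IEEE Trans. Signal Process.* 56, 2008.

[16] D. Cifuentes, S. Agarwal, P. A. Parrilo, R. R. Thomas. On the local stability of semidefinite relaxations. *Math. Program.* 193, 2022.

[17] A. Hurwitz. Über den Vergleich des arithmetischen und des geometrischen Mittels. *J. Reine Angew. Math.* 108, 1891.

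[18] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[19] G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44, 2000.

[20] G. Freud. A certain inequality of Markov type. *Dokl. Akad. Nauk SSSR* 197, 1971.

[21] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

## A Appendix

### A.1 Related work

**Convergence of SOS hierarchies.** The convergence theorems for polynomial lower bounds on value functions in [2, 5] use Archimedean constraints. The optimal degree bounds announced in [6] concern compact sets, as does the existence theorem for polynomial solutions of parametric matrix inequalities in [7]. On unbounded domains, [8] proves a sharp $1/s$ rate for the Gaussian upper-bound hierarchy, and [9] proves non-convergence of its push-forward variant. Both concern upper bounds for a single polynomial. Choi's biquadratic form [10] is SOS in $x$ for each $\omega$ without being jointly SOS. In Proposition 3.1 and Theorem 3.3, by contrast, $f$ itself is jointly SOS.

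**Earlier ideas used here.** The restriction on the leading block is an instance of the Newton polytope argument [11]. Averaging against squared kernels follows [12–14]. The exactness of one-sensor localization is the known trust-region phenomenon [15], and our small-noise argument is a case of the stability principle in [16]. Lemma A.4 rests on the familiar fact that the max-cut SDP can violate a triangle inequality.

### A.2 Strong duality

The moment SDP minimizes $L(f)$ over linear functionals on polynomials of degree at most $2s$. The functional must be nonnegative on squares and agree with $\nu$ on polynomials in $\omega$. If $\nu$ has a density, integration against the product of $\nu$ with a Gaussian in $x$ has a positive definite moment matrix. By Slater's theorem, the value is $p^*_{2s}$.

### A.3 Proofs

#### A.3.1 Preliminaries

For a fixed vector $\mathbf u$ of distinct monomials, integration over a ball gives
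$$
\operatorname{tr}W\le C\,\|\mathbf u^TW\mathbf u\|\qquad(W\succeq0), \tag{3}
$$
where $\|\cdot\|$ is the Euclidean norm of the coefficients.

**Lemma A.1.**

1. *The set $\mathcal G$ is nonempty, compact and convex. If $F$ is free of noise, the factors $A$ are constant.*
2. *The supremum $V(G,P)$ is attained when finite, and $V$ is jointly upper semicontinuous.*
3. *Let $G=A^TA$, where $A$ is padded with zeros to have at least as many rows as $\mathbf m$ has entries. Put $g=A\mathbf z$. Then $t$ is feasible for $V(G,P)$ if and only if $P-t=|g+b|^2$ for a vector $b$ of polynomials of degree below $r$.*

*Proof.* (1) By (A), $F$ is SOS. Terms of extreme degree cannot cancel in a sum of squares. So each polynomial squared is homogeneous of degree $r$ in $x$ and has degree at most $\frac12\deg_\omega F$ in $\omega$. The positive semidefinite Gram matrices of $F$ in these monomials form a convex set, which is compact by (3). The set $\mathcal G$ is a linear image of it.

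(2) Feasible values satisfy $t\le P(0)$. If $(G_j,P_j)$ converges and feasible values $t_j$ are bounded below, the matrices $W_j$ are bounded by (3). Pass to a convergent subsequence.

(3) Factor $W=B^TB$ with $B=(B_1\ B_2)$, where $B_1$ has the same shape as $A$. Since $B_1^TB_1=A^TA$, there is an orthogonal $U$ with $UB_1=A$. Take $g+b=UB\mathbf m$. The converse is immediate. ∎

We say that $g=A\mathbf z$ *certifies* $P$ when $A^TA$ does, and we pad vectors with zeros as needed. For $e=\sum_{|\alpha|<2r}e_\alpha(\omega)x^\alpha$, put $[e]=\sum_\alpha e_\alpha(\omega)^{2r}$.

**Lemma A.2 (Absorbing an error).** *Let $f=\tilde c+S+R$ be a polynomial identity with $\tilde c\in\mathbb R[\omega]$, $S$ SOS, and $\deg_xR<2r$. There is $C=C(n,r,\kappa)$ such that, for $0<\theta\le1$, the polynomial $f-c$ is SOS, where*
$$
c=(1-\theta)\tilde c-C\theta\Big(1+\Big[f_<+\tfrac{1-\theta}{\theta}R\Big]\Big).
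$$

*Proof.* Hurwitz [17] proved that $\sum_{j=1}^{2r}y_j^{2r}-2r\prod_jy_j$ is SOS. For $|\alpha|<2r$, substitute for the $y_j$ the factors of $x^\alpha$, one copy of $-t$, and copies of $1$. Dividing by $2r$ and adding squares shows that
$$
\sum_ix_i^{2r}+t^{2r}+1+tx^\alpha
$$
is SOS. Let $J$ be the number of such $\alpha$. Substitute $t=Je_\alpha/\kappa$, multiply by $\kappa/J$, and sum over $\alpha$. With (A), this shows that $F+e+C(1+[e])$ is SOS. For $e=f_<+\frac{1-\theta}\theta R$,
$$
f-c=(1-\theta)S+\theta\big(F+e+C(1+[e])\big).\qquad∎
$$

#### A.3.2 Proof of Theorem 2.1

Lemma A.2 with $\tilde c=0$, $S=F$ and $\theta=1$ gives a feasible $c$. So $p^*_\infty>-\infty$. Also $c\le c^*\le f(0,\cdot)$, so $c^*$ is integrable.

*Upper bound.* If $f-c=|h|^2$ for a polynomial vector $h$, then $h=A(\omega)\mathbf z+b$ with $\deg_xb<r$. Thus $G=A^TA\in\mathcal G$ and $c\le v_G$. This gives $p^*_\infty\le\sup_G\int v_G\,d\nu$.

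Since $v_G\le f(0,\cdot)$, Lemma A.1 and Fatou's lemma make the integral upper semicontinuous in $G$. So the supremum is attained.

*Lower bound.* Fix a maximizer $G=A^TA$. Put $g=A\mathbf z$ and $v=v_G\in L^1(\nu)$. The function $v$ is semialgebraic on $\{v>-\infty\}$. By Lemma A.1 and semialgebraic choice [18, Ch. 6], on this set
$$
f(\cdot,\omega)-v(\omega)=|g(\cdot,\omega)+b(\cdot,\omega)|^2, \tag{4}
$$
where the coefficients of $b$ are semialgebraic in $\omega$. Let $E_M$ be the subset on which $|v|\le M$ and $\|b\|\le M$. Then $\nu(E_M)\to1$.

By (B), polynomials are dense in $L^{4r}(\nu)$. Indeed, suppose that $u$ in the dual space annihilates them. The Fourier transform of $u\,d\nu$ is analytic near $\mathbb R^d$ and has zero Taylor series at $0$, so $u=0$.

Choose polynomials $\tilde c_j\to v1_{E_M}$ and $b_j\to b1_{E_M}$ in $L^{4r}(\nu)$, coefficient by coefficient. For $S_j=|g+b_j|^2$, the residual is
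$$
R_j=f_<-\tilde c_j-2\langle g,b_j\rangle-|b_j|^2 .
$$
By (4) and Hölder's inequality, $R_j\to f_<1_{E_M^c}$ in $L^{2r}(\nu)$. Apply Lemma A.2, let $j\to\infty$, and then let $M\to\infty$. We obtain
$$
p^*_\infty\ge(1-\theta)\int v\,d\nu-C\theta\int(1+[f_<])\,d\nu .
$$
Now let $\theta\to0$.

*The criterion.* Since $v_G\le c^*$, their integrals agree exactly when $v_G=c^*$ almost everywhere. By (A), $c^*$ is continuous. So $\{v_G=c^*\}=\{v_G-c^*\ge0\}$ is closed, and it has full measure exactly when it contains $\operatorname{supp}\nu$. ∎

#### A.3.3 Proof of Theorem 2.2

Write $\|\cdot\|_q$ for the $L^q(\nu)$ norm, applied to coefficients in $x$ where needed. Let $\rho$ be the Gaussian density.

**Upper bound.** Keep $g,v,b$ from (4). Now $g$ is independent of $\omega$. Set $v=0$ and $b=0$ on the exceptional null set.

By [19], the volume of the fibres of a semialgebraic family, where finite, is a polynomial in globally subanalytic functions of the parameter and their logarithms. Since $v$ is locally Lebesgue integrable, $\int_{|\xi|\le t}|v|\,d\xi$ therefore grows at most polynomially in $t$. By (3) and (4), $\|b(\cdot,\xi)\|^2\le C(\|f(\cdot,\xi)\|+|v(\xi)|)$. So for some $M_0$,
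$$
\int\big(|v(\xi)|+\|b(\cdot,\xi)\|^2\big)(1+|\xi|)^{-M_0}\,d\xi<\infty. \tag{5}
$$

*The kernel.* Fix a real, even Schwartz function $\psi$ with $\int\psi^2=1$ and Fourier transform supported in the unit ball. For a large integer $k$, put
$$
\sigma=3e\sqrt{(d+12r)/k},\qquad \psi_\sigma=\sigma^{-d/2}\psi(\cdot/\sigma),\qquad\Psi=\psi_\sigma^2 .
$$
Let $\chi(\omega,\xi)$ be the Taylor polynomial of degree $k-1$ of $\omega\mapsto\psi_\sigma(\omega-\xi)$ at $0$. Fourier inversion bounds the remainder, uniformly in $\xi$, by $C\sigma^{-d/2}(|\omega|/\sigma)^k/k!$.

We have $\||\omega|^k\|_{12r}\le(d+12rk)^{k/2}$ and $k!\ge(k/e)^k$. So this bound has $L^{12r}$ norm at most $C\sigma^{-d/2}3^{-k}$. Consequently,
$$
\Big\|\sup_\xi\big|\chi(\cdot,\xi)^2-\Psi(\cdot-\xi)\big|\Big\|_{6r}\le C2^{-k}. \tag{6}
$$

Define $Tu(\omega)=\int_{|\xi|\le k}\chi(\omega,\xi)^2u(\xi)\,d\xi$, a polynomial of degree below $2k$. We need three estimates.

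(i) For a fixed polynomial $u$ and every $M$, we have $\|Tu-\Psi*u\|_{6r}=O(k^{-M})$. This follows from (6), the bound $1_{|\xi|>k}\le(|\xi|/k)^M$, and the bounded moments of $\Psi$. Since $\Psi$ is even with mass one,
$$
\|T1-1\|_{6r}=O(k^{-M}),\qquad\|Tu-u\|_{6r}=O(\sigma^2)=O(1/k).
$$

(ii) By (5), (6) and $\Psi\le C\sigma^{-d}$, we have $\|Tb\|_{6r}\le k^{O(1)}$.

(iii) Taylor's formula and evenness give $|\Psi*\rho-\rho|(\xi)\le C\sigma^2(1+|\xi|)^{-M_0}$, because $\rho$ and $\psi$ are Schwartz functions. By (5) and (6),
$$
\int Tv\,d\nu=\int_{|\xi|\le k}v\,(\Psi*\rho)\,d\xi+O(1/k)=p^*_\infty+O(1/k).
$$

*The certificate.* Put
$$
S=|g+Tb|^2+\int_{|\xi|\le k}\chi(\omega,\xi)^2\,|b(x,\xi)-Tb(x,\omega)|^2\,d\xi .
$$
This is SOS, since the SOS cone in each fixed degree is closed and convex. Expanding and using (4) gives
$$
S=F+T\big(2\langle g,b\rangle+|b|^2\big)+(T1-1)|Tb|^2=F+Tf_<-Tv+(T1-1)|Tb|^2 .
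$$
Thus $f=Tv+S+R$ with $R=f_<-Tf_<-(T1-1)|Tb|^2$. By (i), (ii) and Hölder's inequality, $\|R\|_{2r}=O(1/k)$.

Lemma A.2 with $\theta=1/k$ now gives a feasible $c$ of degree at most $12rk$. By (iii), $\int c\,d\nu\ge p^*_\infty-C/k$. Take $k=\lfloor s/(6r)\rfloor$.

**Sharpness.** For (1) we have $n=1$, so $p^*_\infty=p^*$. The polynomial $f(x,2)=2(x^2-6)^2+56$ has two nondegenerate minimizers $\pm\sqrt6$. At these points $\partial_\omega f=24\pm24\sqrt6$. The implicit function theorem gives
$$
c^*(2+t)=56+24t-24\sqrt6\,|t|+O(t^2).
$$
Let $\Delta_h^3$ be the third forward difference with step $h$. For $-h\le t\le0$ we have $\Delta_h^3|t|=2t$. Hence $\int_{2-h}^2|\Delta_h^3c^*|\,d\omega\ge h^2$ for small $h$.

Put $E_s=p^*-p^*_{2s}$. For large $s$, choose a feasible $c_s$ with $\|c^*-c_s\|_1\le E_s+s^{-2}\le C/s$. Freud's inequality [20] states that $\|u'\|_1\le C\sqrt{\deg u}\,\|u\|_1$ for univariate polynomials under the Gaussian measure. Applying it three times gives
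$$
\|c_s'''-c_{\lfloor s/2\rfloor}'''\|_1\le C\sqrt s .
$$
Summing over successive halvings, down to a fixed level, gives $\|c_s'''\|_1\le C\sqrt s$.

Split $c^*=(c^*-c_s)+c_s$ in the integral of the third difference. Since $\rho$ is bounded below on $[1,3]$,
$$
h^2\le C(E_s+s^{-2})+Ch^3\sqrt s .
$$
The choice $h=1/(2C\sqrt s)$ yields $E_s=\Omega(1/s)$. ∎

#### A.3.4 Three lemmas on quartics

In this subsection, $g$ is a vector of quadratic forms and $|g|^2$ is positive definite.

**Lemma A.3.**

1. *The set of polynomials certified by $g$ is closed. It is invariant under adding constants and under $P\mapsto t^{-4}P(t\,\cdot)$ for $t>0$.*
2. *Let $\Pi$ be a positive semidefinite quadratic form with kernel $E$. If $g$ certifies $P+M\Pi$ for all large $M$, then $g|_E$ certifies $P|_E$.*

*Proof.* Closedness follows from Lemma A.1(2) and continuity of the minimum. Rescaling $g+b$ to $t^{-2}(g+b)(t\,\cdot)$ leaves $g$ unchanged. For (2), restrict the certificates to $E$. By coercivity, $\min(P+M\Pi)\to\min_EP$. ∎

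**Lemma A.4 (Four points).** *Let $y_1,y_2$ be linear coordinates on a plane. Let $g_{12}$ be the coefficient vector of $y_1y_2$ in $g$, and put $\tau=4|g_{12}|$. Suppose that $P$ vanishes on $\{\pm1\}^2$, and put $P_\eta=P+\eta(1+y_1+y_2)^2$ for $\eta\ge0$. If $P_\eta-t=|g+b|^2$ with $b$ affine, then $t\le\eta$ and*
$$
\big|\sqrt{9\eta-t}-\tau\big|\le3\sqrt{\eta-t}. \tag{7}
$$
*In particular, if $P\ge0$ has no other zeros, then $g$ cannot certify both $P$ and $P_\eta$ for any $\eta>0$.*

*Proof.* The vector $h=g+b$ satisfies
$$
h(1,1)-4g_{12}=h(1,-1)+h(-1,1)-h(-1,-1).
$$
Here $|h(1,1)|^2=9\eta-t$, and the three vectors on the right have squared norm $\eta-t$. This proves (7).

If $g$ certifies $P\geq0$, then (7) with $\eta=t=0$ gives $\tau=0$. For $\eta>0$, (7) then forces $t\le0$. But $P_\eta$ is coercive and positive everywhere, so $\min P_\eta>0$. ∎

**Lemma A.5.** *Let $P=|g|^2+Q$ with $\deg Q\le2$, and let $\bar x$ minimize $P$. Let $M$ be the symmetric matrix of the quadratic part of $Q+2\langle g(\bar x),g\rangle$. If $M\succeq0$, then $g$ certifies $P$. This condition always holds when $g$ is a multiple of $|x|^2$.*

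*Proof.* The polynomial $P-|g-g(\bar x)|^2$ is quadratic and stationary at $\bar x$. Hence
$$
P(x)-\min P=|g(x)-g(\bar x)|^2+(x-\bar x)^TM(x-\bar x).
$$
This proves the first claim. Now let $g$ be a multiple of $|x|^2$. If $\bar x=0$, letting $x\to0$ gives $M\succeq0$. Otherwise, the last term is nonnegative on the sphere $|x|=|\bar x|$. Real multiples of the chords $x-\bar x$ are dense in $\mathbb R^n$, so again $M\succeq0$. ∎

#### A.3.5 Proof of Theorem 2.3

Suppose that $P=q^2+q'$. By (A), the quadratic part of $q$ is definite. After a fixed affine change of variables, every $f(\cdot,\omega)$ is $|x|^4$ plus a quadratic. Lemma A.5 and Theorem 2.1 give convergence.

Conversely, suppose that S-SOS converges. By Theorem 2.1, one $g$ certifies $P+Q$ for every $Q$ of degree at most two. Apply this to $P+t^4Q(\cdot/t)$, rescale, and let $t\to\infty$. By Lemma A.3, $g$ certifies every $F+Q$. The same lemma shows that $g|_E$ certifies every $(F+Q)|_E$, for each plane $E$ through the origin.

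Let $\{q_0\le1\}$ be the centred ellipsoid of least volume containing $\{F\le1\}$, where $q_0$ is a quadratic form. Then $F\ge q_0^2$. By John's theorem [21], the contact points span $\mathbb R^n$. So the cone $\mathcal C=\{F=q_0^2\}$ spans $\mathbb R^n$.

Take linearly independent $z,z'\in\mathcal C$ with $q_0(z)=q_0(z')=1$, and let $E$ be their span. Suppose that $F-q_0^2$ is not identically zero on $E$. This nonnegative binary quartic has double roots on the lines through $z$ and $z'$, so it has no other roots. Therefore
$$
F-2q_0+1=(q_0-1)^2+(F-q_0^2)
$$
has exactly the zeros $\pm z,\pm z'$ on $E$. In suitable linear coordinates these are $\{\pm1\}^2$, which contradicts Lemma A.4. Thus $E\subseteq\mathcal C$. It follows that $\mathcal C$ is a linear subspace, so $F=q_0^2$.

Now $g$ certifies $(q_0-1)^2$, say $(q_0-1)^2=|g+b|^2$. The vector $g+b$ vanishes on $\{q_0=1\}$, and so does its even part $g+b(0)$. By homogeneity, $g=q_0w$ for a unit vector $w$. Finally, $g$ certifies $P$, so for an affine vector $b'$,
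$$
P-\min P=|q_0w+b'|^2=(q_0+\langle w,b'\rangle)^2+|b'|^2-\langle w,b'\rangle^2 .
$$
This has the required form. ∎

### A.4 The simple quartic: proof of Proposition 3.1

Put $\eta=\epsilon^2\omega^2$. Evaluation at $(1,-1)$ gives $c^*\le\eta$. Every minimizer is therefore within $O(\sqrt\eta)$ of $\{\pm1\}^2$, a set on which $(1+x_1+x_2)^2\ge1$. So $c^*=\eta+O(\eta^{3/2})$, which gives the value of $p^*$.

Fix $G\in\mathcal G$. The number $\tau$ in Lemma A.4 does not depend on $\omega$. Put $\delta=\eta-v_G\ge0$. Wherever $v_G$ is finite, (7) gives $|\sqrt{8\eta+\delta}-\tau|\le3\sqrt\delta$, and hence $|\sqrt{8\eta}-\tau|\le4\sqrt\delta$. Thus
$$
\mathbb E\,\delta\ge\tfrac1{16}\operatorname{Var}\big(\sqrt8\,\epsilon|\omega|\big)=\epsilon^2/24 .
$$
Theorem 2.1 gives $p^*_\infty\le\epsilon^2/3-\epsilon^2/24=7\epsilon^2/24$. ∎

### A.5 The linear gap: proof of Theorem 3.2

**Part 1.** The case $\omega=0$ is clear. Otherwise put $w=\max|\omega_{ijk}|$ and $U_{ki}=\sum_j\omega_{ijk}X_{ij}Y_{jk}$. By Lagrange's identity,
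$$
\Big(\sum_j\omega_{ijk}^2X_{ij}^2\Big)\Big(\sum_jY_{jk}^2\Big)-U_{ki}^2
$$
is SOS. Summing over $i,k$ and adding squares shows that $w^2|X|^2|Y|^2-|U|^2$ is SOS. Hence so is
$$
f+w^4=(|X|^2-|Y|^2)^2+(|Z|^2-w^2)^2+2|U/w-wZ|^2+2\big(|X|^2|Y|^2-|U|^2/w^2\big).
$$
Choose $ijk$ with $|\omega_{ijk}|=w$. Set $X_{ij}=Y_{jk}=w$ and $Z_{ki}=\omega_{ijk}$, with all other entries zero. Then $f=-w^4$. So $c^*=-w^4$, and the identity shows that every minimizer has $|Z|=w$.

**Part 2.** Put $\mu_{ki}=\sum_j\omega_{ijk}^2$. Then
$$
\begin{aligned}
f={}&(|X|^2-|Y|^2)^2+2\sum_{i,k,\,j\ne j'}(X_{ij}Y_{j'k})^2+2\sum_{i,j,k}(X_{ij}Y_{jk}-\omega_{ijk}Z_{ki})^2\\
&+|Z|^4-2\sum_{k,i}\mu_{ki}Z_{ki}^2 .
\end{aligned}\tag{8}
$$
The second line equals $(|Z|^2-m)^2+2\sum(m-\mu_{ki})Z_{ki}^2-m^2$. On the cube we have $\mu_{ki}\le m$, so this writes $f+m^2$ as a sum of squares in $x$ with a constant leading block. Theorem 2.1 gives $p^*_\infty\ge-m^2$.

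For the upper bound, index the $3m^2$ variables by $a$. Take a certificate of any degree:
$$
f-c=\Big|\sum_{a\le a'}g_{aa'}x_ax_{a'}+\sum_al_a(\omega)x_a+b(\omega)\Big|^2 .
$$
The vectors $g_{aa'}$ are constant by Lemma A.1. Comparing coefficients gives the following.

* From $x_a^4$: $|g_{aa}|=1$.
* From $x_a^2x_{a'}^2$, with $a,a'$ in different matrices: $|g_{aa'}|^2=-2\langle g_{aa},g_{a'a'}\rangle\le2$.
* From $x_a^2$: $|l_a|^2=-2\langle b,g_{aa}\rangle\le2|b|$.
* From the constant term: $c=-|b|^2$.

For a triple $\Delta=\{a,a',a''\}$ indexing $X_{ij},Y_{jk},Z_{ki}$, write $\omega_\Delta=\omega_{ijk}$. The cubic coefficient gives
$$
-2\omega_\Delta=\langle g_{aa'},l_{a''}\rangle+\langle g_{aa''},l_{a'}\rangle+\langle g_{a'a''},l_a\rangle .
$$
Multiply by $\omega_\Delta$ and take expectations. Since the $g$'s are constant, $\frac23\le\sqrt2\sum_{a\in\Delta}|\mathbb E[\omega_\Delta l_a]|$. By Cauchy–Schwarz, $\sum_{a\in\Delta}|\mathbb E[\omega_\Delta l_a]|^2\ge\frac2{27}$.

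The $m^3$ functions $\sqrt3\,\omega_\Delta$ are orthonormal. Summing over $\Delta$ and applying Bessel's inequality gives
$$
\frac{2m^3}{27}\le\frac13\sum_a\mathbb E|l_a|^2\le2m^2\,\mathbb E|b| .
$$
Therefore $\mathbb E\,c=-\mathbb E|b|^2\le-m^2/729$.

**Part 3.** Put $\delta_{ki}=\mu_{ki}-m/3$. This is a sum of $m$ independent centred variables bounded by $2/3$, so $\mathbb E\,\delta_{ki}^4\le3m^2(2/3)^4\le m^2$. For $t>0$,
$$
z^4-2\delta z^2+tz^2+\frac{\delta^4}{4t^2}=\Big(z^2-\frac{\delta^2}{2t}\Big)^2+\frac{(t-\delta)^2z^2}{t}.
$$
Apply this to each entry of $Z$ with $t=25m$. Together with (8), it shows that
$$
f+26m|Z|^2+\frac1{2500m^2}\sum_{k,i}\delta_{ki}^4
$$
is SOS of degree $8$. So every feasible $L$ at level $s\ge4$ satisfies $26m\,L(|Z|^2)\ge-L(f)-m^2/2500$. By Part 2 and strong duality, every sufficiently near-optimal $L$ has $L(f)\le-m^2/1000$. The claim follows. ∎

### A.6 Sensor network localization: proof of Theorem 3.3

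The leading form is $F=K\sum_i|x_i|^4+\sum_{ij\in H}|x_i-x_j|^4$. It is free of noise and satisfies (A). Since $\sum_k a_k=0$, the potential has no cubic terms. Moreover, for $x,z\in\mathbb R^\ell$ and $D_k=|a_k|^2+\beta+\langle a_k,z\rangle$,
$$
\sum_k\big(|x-a_k|^2-D_k\big)^2=K(|x|^2-\beta)^2+(2x+z)^T\Sigma(2x+z). \tag{9}
$$

**No sensor–sensor edge.** The potential is a sum over sensors of $K|x_i|^4$ plus a quadratic in $x_i$. By Lemma A.5, the vector $(\sqrt K|x_i|^2)_i$ certifies every $f_D$. Theorem 2.1 gives Part 1.

**An obstruction.** Now suppose that $\{1,2\}$ is an edge of $H$. Define $D^0$ by
$$
D^0_{ij}=0\quad(ij\in H),\qquad D^0_{ik}=\begin{cases}|a_k|^2+2\lambda/K,&i=1,2,\\ |a_k|^2,&i\ge3.\end{cases}
$$

*Claim: no $g$ certifies $f_D$ for all $D\ge0$ in a neighbourhood of $D^0$.*

Suppose that some $g$ does. Let $w$ be a unit eigenvector of $\Sigma$ for $\lambda$. Fix $\delta\ge0$ and real numbers $\beta_i,\zeta_i$ for $i=1,2$. For small $t>0$, alter $D^0$ by setting the sensor–sensor entry on $\{1,2\}$ to $t^2\delta$, and the anchor entries to
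$$
D_{ik}=D^0_{ik}+t^2\beta_i+t^3\zeta_i\langle a_k,w\rangle\qquad(i=1,2).
$$
These data are nonnegative and tend to $D^0$. By (9), up to an additive constant,
$$
t^{-4}f_D(tx)=F(x)+t^{-2}\Pi(x)+Q(x),
$$
where
$$
\begin{aligned}
\Pi&=4\sum_{i\le2}x_i^T(\Sigma-\lambda I)x_i+4\sum_{i\ge3}x_i^T\Sigma x_i,\\
Q&=\sum_{i\le2}\big(4\lambda\zeta_i\langle w,x_i\rangle-2K\beta_i|x_i|^2\big)-2\delta|x_1-x_2|^2 .
\end{aligned}
$$
The form $\Pi$ is positive semidefinite. Because the anchors are generic, its kernel is the plane $E=\{(u_1w,u_2w,0,\dots,0)\}$. On $E$,
$$
F_E=A_1u_1^4+A_2u_2^4+(u_1-u_2)^4,\qquad A_i=K+\deg_H(i)-1\ge2 .
$$
Up to constants, $Q|_E$ ranges over all polynomials of degree at most two with nonnegative $u_1u_2$ coefficient. By Lemma A.3, $g|_E$ certifies the sum of $F_E$ and any such polynomial.

By the intermediate value theorem, there is $\vartheta\in(2,1+\min_iA_i)$ with
$$
(A_1+1-\vartheta)(A_2+1-\vartheta)=(\vartheta-3+2/\vartheta)^2 .
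$$
Indeed, only the right side vanishes at the left endpoint, and only the left side vanishes at the right endpoint. Since $\vartheta-3+2/\vartheta>0$, expansion gives $F_E=q_1^2+q_2^2$ with
$$
q_1=\sqrt\vartheta\,\Big(u_1^2+u_2^2-\frac2\vartheta u_1u_2\Big),\qquad q_2=\sqrt{A_1+1-\vartheta}\;u_1^2-\sqrt{A_2+1-\vartheta}\;u_2^2 .
$$
The form $q_1$ is positive definite, and $q_2$ vanishes on two distinct lines. Hence
$$
P=F_E-2q_1+1=(q_1-1)^2+q_2^2
$$
has exactly four zeros. They are $\{\pm1\}^2$ in suitable linear coordinates $y_1,y_2$.

The $u_1u_2$ coefficient of $P$ is $4/\sqrt\vartheta>0$. So $g|_E$ certifies both $P$ and $P+\eta(1+y_1+y_2)^2$ for small $\eta>0$. This contradicts Lemma A.4 and proves the claim.

**Gaussian noise.** As $\omega$ ranges over $\operatorname{supp}\nu$, the vector $D$ ranges over the whole nonnegative orthant. The claim and Theorem 2.1 give Part 2.

**Uniform noise.** Let $\mathcal G_\epsilon$ be the set of $G\in\mathcal G$ that certify $f_D$ for every $D$ attainable at noise scale $\epsilon$. These sets are compact by Lemma A.1, and they shrink as $\epsilon$ grows. By Theorem 2.1, S-SOS converges exactly when $\mathcal G_\epsilon\ne\emptyset$.

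For every measurement $e$, the triangle inequality gives
$$
\big|d_e^*-\sqrt{D_e^0}\big|\le R_0+\max\{R_0,\sqrt{2\lambda/K}\}.
$$
If $\epsilon$ exceeds this bound, all $D\ge0$ near $D^0$ are attainable. By the claim, $\mathcal G_\epsilon=\emptyset$.

For small $\epsilon$, let $g$ have entries $\sqrt K|x_i|^2$ for each sensor and $|x_i-x_j|^2$ for $ij\in H$. With noiseless data $D^*$,
$$
f_{D^*}(x)=|g(x)-g(x^*)|^2+4\sum_i(x_i-x_i^*)^T\Sigma(x_i-x_i^*).
$$
Thus $x^*$ is the unique minimizer, and the matrix $M$ of Lemma A.5 is positive definite. As $D\to D^*$, all minimizers tend to $x^*$ by coercivity, so $M$ stays positive definite. Hence $\mathcal G_\epsilon\ne\emptyset$ for small $\epsilon$.

Put $\epsilon_c=\sup\{\epsilon:\mathcal G_\epsilon\ne\emptyset\}$. It satisfies the stated bounds. By compactness, some $G$ belongs to every $\mathcal G_\epsilon$ with $\epsilon<\epsilon_c$. By Lemma A.3(1), it also belongs to $\mathcal G_{\epsilon_c}$. This proves Part 3. ∎
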